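# Marginals Cost More than MAP: Oracle Lower Bounds for Bayesian Submodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational and perturbation methods reduce inference in log-supermodular models to MAP computations. We ask how many such computations accurate inference needs in the worst case. Our oracle solves MAP exactly, under any conditioning and unary perturbation, at cost linear in the number of free variables. If the marginal gain of each of the $n$ elements varies by at most a fixed $\beta$, then $2n+2$ function values give every marginal within $\frac12\tanh(\beta/4)$. We prove that any smaller constant average error costs $\Omega(n^2/\log^8 n)$, hence nearly $n$ MAP calls, even for randomized algorithms. For log-submodular models accessed by value queries, crossing the same threshold takes exponentially many queries. Estimating all marginals of a log-supermodular model within a constant factor, including exponentially small ones, costs $\Omega(n^3/\log^8 n)$. Finally, for weakly coupled log-supermodular models we determine the cost of the log-partition function in terms of curvature, up to logarithmic factors and an additive $O(n)$.

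## 1 Introduction

A submodular function $F:2^V\to\mathbb R$ defines a *log-supermodular* distribution $P(A)\propto e^{-F(A)}$ and a *log-submodular* distribution $P(A)\propto e^{F(A)}$. Djolonga and Krause [1] introduced L-FIELD, an inference scheme for both families that needs only to evaluate $F$ and to minimize it after adding modular terms. It yields approximate marginals for about the price of one MAP computation, and probability intervals for about two per variable. Its marginals were accurate in their experiments, even at large curvature.

Could a better scheme of this kind *guarantee* accurate marginals at a similar price? We show that it cannot. Until it has spent the equivalent of nearly $n$ MAP computations, no algorithm improves by any constant on the worst-case error of an estimate that uses no optimization at all.

**Previous work.** L-FIELD can be solved with a number of MAP problems logarithmic in the inverse precision [2]. Perturb-and-MAP [3] tightens its upper bound [4] with the same kind of access to $F$. Approximate counting for log-supermodular models is #BIS-hard [5], which gives no unconditional bound, and Liu and Yin [6] recently gave an algorithm with running time $\exp(\tilde O(n^{1/3}))$. For MAP itself, $O(n^2\log(nM))$ value queries suffice when the values are integers bounded by $M$ [7], and deterministic algorithms need $\Omega(n\log n)$ in general [8]. We know of no earlier superlinear query lower bound for randomized estimation of log-supermodular marginals or partition functions at constant accuracy.

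The closest lower bound is that of Ge, Lee and Lu [9] for log-concave densities. They use a product of randomly perturbed low-dimensional blocks and obtain a bound nearly linear in the dimension. We also use random blocks, but hide the answer in their *variance*, which gives a quadratic bound. The underlying obstacle is the one familiar from estimating a norm by sketching [10]. The lower bounds for simulated annealing [11, 12] count calls to a sampling oracle and do not cover algorithms that choose their own queries. Restoring submodularity with a concave function of cardinality is a standard device [13], and our log-submodular bound uses the hidden-partition method of [14, 15].

**Our contributions.** All results are worst-case statements about high-order models given by an oracle.

- At every fixed local curvature we find the exact marginal error below which the cost becomes at least nearly quadratic for log-supermodular models (Theorem 1), and exponential in value queries for log-submodular ones (Theorem 2).
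- We show that, with value queries alone, marginals with average error $1/\log^5 n$ are strictly harder than exact MAP (Corollary 1).
- We prove a nearly cubic bound for probability intervals of bounded ratio when the curvature is unrestricted (Theorem 3).
- For weakly coupled models we give a lower bound and a nearly matching algorithm for $\log\mathcal Z$ (Theorem 4).

## 2 Submodular functions and oracles

Let $|V|=n$ and $F(i|A)=F(A+i)-F(A)$. Logarithms are natural, $\sigma(x)=1/(1+e^{-x})$, and $n$ is sufficiently large throughout. We write $\mathcal Z$ for the partition function and $p_i=P(i\in A)$. We do not require $F(\emptyset)=0$, since one extra query normalizes $F$.

The *local curvature* of $i$ is
$$\kappa_i=F(i|\emptyset)-F(i|V-i)\ge0 .$$
It equals $G(\{i\})$ in the decomposition of $F$ into a modular and a polymatroid part $G$ used in [1, §6].

**Definition 1.** *A* call *specifies sets $X\subseteq Y\subseteq V$ and a modular function $m$. It returns the inclusion-minimal minimizer $A$ of $F+m$ subject to $X\subseteq A\subseteq Y$, and the exact value $F(A)$. Its* cost *is $1+|Y-X|$. A* value query *is a call with $X=Y$.*

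This amounts to granting the algorithm a linear-time MAP solver for $P\propto e^{-F}$. The model covers the Frank-Wolfe, divide-and-conquer and supergradient procedures of [1], as well as clamping and perturb-and-MAP with unary noise.

Algorithms may be adaptive and randomized, and all other computation is free. The cost of an algorithm is its largest total cost on any run. A cost lower bound $T$ implies that at least $T/(n+1)$ calls are needed. The *average error* of estimates $\hat p\in[0,1]^V$ is $\mathbb E\,\frac1n\sum_i|\hat p_i-p_i|$, with the expectation over the algorithm's randomness.

## 3 Hiding the partition function

Mean-zero noise in an energy raises the partition function by an amount that depends on its variance. This effect adds up over independent blocks. A query, however, returns only one Gaussian number, no matter how many blocks it touches.

Fix $a\in(0,1]$, and let $W$ consist of $B$ disjoint blocks $W_1,\dots,W_B$ of size $d$, with $Bd\le n$. Put
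$$d=\lceil45\log n\rceil,\qquad w=\frac a{9d},\qquad \eta^2=\frac{w^2}{3d},\qquad \Gamma=B\eta^2=\frac{Ba^2}{243d^3}.\tag{1}$$
A *table* $g$ has a real entry $g_{b,S}$ for each block $b$ and each $S\subseteq W_b$. For $A\subseteq W$ define
$$C(A)=5w\sum_b\binom{|A\cap W_b|+1}2,\qquad L_g(A)=\sum_b g_{b,A\cap W_b},\qquad U_g=C+L_g .$$
Let $\mathcal Z(g)=\sum_{A\subseteq W}e^{U_g(A)}$ and $z_*=\log\mathcal Z(0)+\Gamma/2$.

Given a *shift* $0<h\le\Gamma/4$, a *random table* is drawn as follows. Choose a uniform sign $\theta\in\{\pm1\}$, and then draw all entries independently from
$$\mathcal N\big(0,\eta^2(1+\theta\delta)\big),\qquad \delta=2h/\Gamma\le1/2 .$$
Call the outcome *good* if
$$\|g\|_\infty\le w\qquad\text{and}\qquad|\log\mathcal Z(g)-z_*-\theta h|\le2n^{-4}.\tag{2}$$

**Lemma 1.** *A random table is good with probability at least $1-2n^{-4}$. If it is good, $U_g$ is supermodular with marginal gains in $[0,a]$. Its mixed second differences lie in $[w,9w]$ within a block and vanish between blocks.*

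A *measurement* of a table returns the exact value of one chosen linear function of its entries. A MAP call is nonlinear, but it can be answered with few measurements.

**Lemma 2.** *There is a procedure that makes at most $2k+1$ measurements of $g$ and, whenever $\|g\|_\infty\le w$, correctly answers a given call to $-U_g$ with $k$ free elements.*

**Lemma 3.** *Draw $N$ independent random tables with signs $\theta_1,\dots,\theta_N$. If a randomized procedure makes at most $2T$ adaptive measurements, each of a single table, then its guesses satisfy*
$$\frac1N\sum_j\Pr[\hat\theta_j=\theta_j]\le\frac12+\frac{2h}\Gamma\sqrt{\frac TN}.$$

## 4 The cost of marginals

We start with a baseline. In a log-supermodular model, $p_i$ is an average of the conditional probabilities $\sigma(-F(i|A))$, so
$$\sigma(-F(i|\emptyset))\le p_i\le\sigma(-F(i|V-i)).$$
This interval has length at most $\tanh(\kappa_i/4)$, and the log-submodular case is symmetric. If all $\kappa_i\le\beta$, the midpoints can be computed with $2n+2$ value queries and have error at most
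$$\rho(\beta)=\tfrac12\tanh(\beta/4).$$

### 4.1 Log-supermodular models

**Theorem 1.** *Fix $\beta>0$ and $0<\epsilon_0<\rho(\beta)$. There is $c=c(\beta,\epsilon_0)>0$ such that the following hold for the class of log-supermodular models with $\max_i\kappa_i\le\beta$.*

*(a) For $1/n\le\epsilon\le\epsilon_0$, every algorithm with average error at most $\epsilon$ on the class has cost at least $cn^2/(\epsilon^2\log^8n)$.*

*(b) Every algorithm that draws one sample within total variation distance $1/3$ on the class has cost at least $cn^2/\log^8n$.*

The hard models have two phases, and their relative weight is set by the partition function of a hidden table. Since $\rho(\beta)\to1/2$, the theorem also applies without a curvature bound: at cost $o(n^2/\log^8n)$, no algorithm improves by a constant on answering $1/2$ for every marginal.

The separation from MAP persists, at slightly higher accuracy, when the MAP solver is not given for free.

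**Corollary 1.** *Consider $P\propto e^{-F}$ for submodular $F$ with values in $n^{-6}\mathbb Z\cap[-2n,2n]$. Exact MAP takes $O(n^2\log n)$ value queries by [7], whereas average error $1/\log^5n$ requires $\Omega(n^2\log^2n)$.*

### 4.2 Log-submodular models

The threshold is the same for $P\propto e^{F}$, and crossing it is far more expensive.

**Theorem 2.** *Fix $\beta>0$ and $0<\epsilon<\rho(\beta)$, and let $n$ be even. Every value-query algorithm with average error at most $\epsilon$ on log-submodular models with $\max_i\kappa_i\le\beta$ makes $e^{\Omega(n)}$ queries.*

## 5 The cost of probability intervals

The intervals of [1] are quotients of bounds on partition functions, so it is natural to measure them by the ratio of their endpoints. An interval of ratio at most $e^\Delta$ determines $\log p_i$ within $\Delta$.

**Theorem 3.** *Let $1/n\le\Delta\le n/\log^5n$. Suppose that on every log-supermodular model an algorithm achieves $|\log\hat p_i-\log p_i|\le\Delta$ for at least $9n/10$ elements in expectation. Then its cost is $\Omega\big(n^3/(\Delta^2\log^8n)\big)$.*

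Thus intervals of constant ratio need nearly $n$ MAP calls *per variable*. With a constant number of calls per variable, the worst-case ratio is $\exp(\Omega(\sqrt n/\log^4n))$. Unlike Theorem 1, this result uses large curvature and exponentially small marginals.

## 6 Curvature-dependent cost of the partition function

Let $J_{ij}=\max_{A\subseteq V-i-j}|F(i|A)-F(i|A+j)|$, which is symmetric in $i$ and $j$. We call $F$ *weakly coupled* if $\sum_{j\ne i}J_{ij}\le1$ for all $i$. This implies $\kappa_i\le1$.

**Theorem 4.** *Let $1\le K\le n$ and $1/n\le\epsilon\le1$. Consider estimating $\log\mathcal Z$ within $\epsilon$, with probability $3/4$, on weakly coupled log-supermodular models with $\sum_i\kappa_i^2\le K$.*

*(a) Every algorithm has cost $\Omega\big(K^2/(\epsilon^2\log^8n)\big)$.*

*(b) Some algorithm uses $O\big(n+K^2\epsilon^{-2}\log^3n\big)$ value queries.*

The bounds agree up to logarithmic factors when $K/\epsilon\ge\sqrt n$. In that range a linear-time MAP solver saves at most logarithmic factors. For $K=n$, part (b) is the usual rate of annealing [16], so that rate is optimal among all oracle algorithms up to such factors. For smaller $K$ the algorithm resamples many variables with each query.

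## 7 Conclusion

In the worst case, accurate marginals cannot be had at the cost of MAP. Improving on the elementary error $\frac12\tanh(\beta/4)$ takes nearly $n$ MAP calls for log-supermodular models, and exponentially many value queries for log-submodular ones. Better guarantees at the price of L-FIELD therefore need assumptions beyond bounded local curvature.

Our bounds do not apply to explicitly given pairwise models. We also leave open whether the costs in Theorems 1 and 3 can be attained in general.

# Appendix

## A Proofs for the hidden tables

*Proof of Lemma 1.* An entry exceeds $w$ in absolute value with probability at most $2e^{-w^2/(3\eta^2)}=2e^{-d}$. There are at most $n2^d$ entries, so $\|g\|_\infty>w$ has probability at most $2n(2/e)^d\le n^{-4}$.

Let $\pi(S)\propto\exp\big(5w\binom{|S|+1}2\big)$ be a distribution on the subsets of a block. The exponent lies in $[0,d/3]$, so $\max_S\pi(S)\le2^{-d}e^{d/3}\le e^{-d/3}$. We have
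$$\mathcal Z(g)=\mathcal Z(0)\prod_bY_b,\qquad Y_b=\sum_S\pi(S)e^{g_{b,S}} .$$
Condition on $\theta$ and put $v=\eta^2(1+\theta\delta)$. Then $\mathbb EY_b=e^{v/2}$ and
$$\operatorname{Var}(Y_b/\mathbb EY_b)=(e^v-1)\sum_S\pi(S)^2\le n^{-15}.$$
By Chebyshev's inequality and a union bound, $|Y_b/\mathbb EY_b-1|\le n^{-5}$ for all $b$, except with probability $n^{-4}$. In that case $\sum_b\log Y_b$ is within $2n^{-4}$ of $Bv/2=\Gamma/2+\theta h$. This proves (2).

The marginal gains of $C$ lie in $[5w,5wd]$, and its second differences within a block equal $5w$. A good table changes these by at most $2w$ and $4w$ respectively. Since $7wd\le a$, the remaining claims follow. $\square$

We will use the following observation twice. Let $F^0$ and $E$ be functions on a lattice of sets, with $|E|\le\tau$. Call $A$ a *candidate* if $F^0(A)\le\min F^0+2\tau$. Every minimizer of $F^0+E$ is a candidate, and any two candidates satisfy
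$$F^0(A)+F^0(A')-F^0(A\cup A')-F^0(A\cap A')\le4\tau .\tag{3}$$

*Proof of Lemma 2.* The minimization separates over blocks. In a block with $k_b\ge1$ free elements, take $F^0(S)=m(S)-5w\binom{|S|+1}2$ and $\tau=w$. For incomparable $S,S'$, the left side of (3) is $5w|S-S'||S'-S|>4w$. The candidates therefore form a chain. It has at most $k_b+1\le2k_b$ members and does not depend on $g$.

Read their entries and select the smallest optimal candidate in each block. This gives the minimal minimizer $A$. One more measurement gives $L_g(A)$. $\square$

*Proof of Lemma 3.* Fix the internal randomness. We may replace each measurement vector by its component orthogonal to the earlier ones on the same table, scaled to length $1/\eta$, and skip it if that component is zero.

Condition on the signs and the past answers. By induction, the unmeasured components of the tables are independent centered isotropic Gaussians with their original variances. So the next answer from table $j$ has law $\mathcal N(0,1+\theta_j\delta)$.

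Compare this law with the fixed reference $\mathcal N(0,1+\delta)$. The conditional mutual information between the answer and the signs is at most
$$\mathbb{KL}\big(\mathcal N(0,1-\delta)\,\|\,\mathcal N(0,1+\delta)\big)=\int_0^\delta\frac{2x\,dx}{(1+x)^2(1-x)}\le\delta^2 .$$
The chain rule and the independence of the signs give $\sum_jI(\theta_j;\hat\theta_j)\le2T\delta^2$. If $q_j=\Pr[\hat\theta_j=\theta_j]$, the inequalities of Fano and Pinsker give $I(\theta_j;\hat\theta_j)\ge2(q_j-\frac12)^2$. By Cauchy-Schwarz, the average of $q_j-\frac12$ is at most $\delta\sqrt{T/N}$. $\square$

Below we run an algorithm of cost $T$ and answer its calls by measurements, stopping with an arbitrary output if its cost would exceed $T$. This uses at most $2T$ measurements. When the tables are good, the run is the same as with the true oracle.

## B Proofs for marginals

*Proof of Theorem 1.* Choose $\lambda\in(0,1)$ with $\epsilon_0<(1-\lambda)^3\rho$, where $\rho=\rho(\beta)$. Take $a=\min(1,\beta)$ and $B=\lfloor\lambda n/d\rfloor$, so that $\Gamma=\Omega(n/\log^4n)$. Let $D=V-W$, and define
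$$\begin{aligned}
u_0(A)&=-\tfrac\beta2\big(|A\cap D|-\tfrac12|D|\big)-|W|\log2,\\
u_1(A)&=+\tfrac\beta2\big(|A\cap D|-\tfrac12|D|\big)+U_g(A\cap W)-z_*,\\
F&=-\max(u_0,u_1).
\end{aligned}$$
In the next three steps the table is good.

**Membership in the class.** The function $v=u_1-u_0$ is nondecreasing and supermodular. So is $v_+=\max(v,0)$. Indeed, the supermodular inequality for $A,A'$ follows from that of $v$ if $v(A)$ and $v(A')$ are both positive, and from monotonicity otherwise. Hence $F=-u_0-v_+$ is submodular. The marginal gains of $-F$ lie in $[-\beta/2,\beta/2]$ on $D$ and in $[0,a]$ on $W$, so all $\kappa_i\le\beta$.

**Answering calls.** Find the minimal minimizers and optimal values of $m-u_0$ and $m-u_1$ on the requested interval. The first needs no measurements, and the second is handled by Lemma 2. The minimal minimizer of $F+m$ minimizes one of these two functions, so it is one of the two sets found. Return the better one, breaking ties by size. Its $F$-value is the optimal value minus its $m$-value.

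**The marginals.** Put $y=\log\mathcal Z(g)-z_*$ and $\mathcal Z_D=(2\cosh(\beta/4))^{|D|}$. Then $\sum_Ae^{u_0(A)}=\mathcal Z_D$ and $\sum_Ae^{u_1(A)}=e^y\mathcal Z_D$. By Cauchy-Schwarz on the subsets of $W$,
$$\sum_A\min(e^{u_0(A)},e^{u_1(A)})\le\sum_Ae^{(u_0(A)+u_1(A))/2}\le2^{|D|}e^{y/2}.$$
The maximum of two numbers is their sum minus their minimum. So $P$ is within total variation distance $\cosh(\beta/4)^{-|D|}$ of the mixture proportional to $e^{u_0}+e^{u_1}$.

The two components of this mixture have weights $\sigma(-y)$ and $\sigma(y)$. In them, the elements of $D$ are independent with marginals $\frac12-\rho$ and $\frac12+\rho$ respectively. By (2),
$$p_i=\tfrac12+\theta r+O(n^{-4})\quad(i\in D),\qquad r=\rho\tanh(h/2).\tag{4}$$

**Part (a).** Choose $h$ so that $r=\epsilon/(1-\lambda)^3$. As $r/\rho$ is bounded away from $1$, we have $h=O(\epsilon)$, and in particular $h\le\Gamma/4$.

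Let $\bar p$ be the mean of the estimates over $D$. Since $|D|\ge(1-\lambda)n$, the error guarantee, (4) and Lemma 1 give
$$\mathbb E\,|\bar p-\tfrac12-\theta r|\le\frac\epsilon{1-\lambda}+O(n^{-4}).\tag{5}$$
Clip $(\bar p-\frac12)/r$ to $[-1,1]$, and guess a random sign with that mean. The guess is wrong with probability at most $\mathbb E|\bar p-\frac12-\theta r|/(2r)$. By Lemma 3, the left side of (5) is therefore at least $r(1-4h\sqrt T/\Gamma)$.

If $4h\sqrt T\le\lambda\Gamma$, this is at least $\epsilon/(1-\lambda)^2$, which contradicts (5) because $\epsilon\ge1/n$. Hence $T>\lambda^2\Gamma^2/(16h^2)$, as claimed.

**Part (b).** Take $h=10$. By the mixture description and Hoeffding's inequality, the sign of $|A\cap D|-\frac12|D|$ equals $\theta$ with probability at least $\sigma(10)-o(1)$ when $A\sim P$. A sample within distance $1/3$ thus gives a correct guess with probability at least $0.6$. Lemma 3 yields $T=\Omega(\Gamma^2)$. $\square$

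*Proof of Corollary 1.* Take the hard functions above with $\beta=1$ and $\epsilon=2/\log^5n$, and normalize them so that $F(\emptyset)=0$. Then $|F|\le n$. With $\zeta=n^{-6}$, set
$$\tilde F(A)=\zeta\lfloor F(A)/\zeta\rfloor-2\zeta\binom{|A|}2 .$$
Rounding changes a second difference by at most $2\zeta$, so $\tilde F$ is submodular and belongs to the stated class. A value of $\tilde F$ is computed from one value of $F$. Also $|\tilde F-F|\le n^{-4}$, so the marginals differ by $O(n^{-4})$. Error $1/\log^5n$ for $\tilde F$ therefore gives error at most $\epsilon$ for $F$, and the bound just proved applies. $\square$

*Proof of Theorem 2.* Let $R$ be a uniformly random subset of size $n/2$, and let $\gamma>0$ be a small constant. For $A\subseteq V$ put
$$x=\frac{2|A\cap R|}n-\frac12,\quad y=\frac{2|A-R|}n-\frac12,\quad s=\frac{x+y}2,\quad t=\frac{x-y}2,\quad z=(t-\gamma)_+ .$$
With $\rho=\rho(\beta)$ and $c=\beta/(4\rho)$, define $F(A)=n\Phi(x,y)$ by the continuous function
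$$\Phi=\begin{cases}c\,(z^2-s^2)&\text{if }z+|s|<\rho,\\ c\,(\rho^2-2\rho|s|)&\text{otherwise.}\end{cases}$$

**Membership in the class.** The functions $s^+=s+z=\max(s,x-\gamma)$ and $s^-=s-z=\min(s,y+\gamma)$ are nondecreasing in $x$ and $y$. Apart from finitely many points on each axis-parallel line, $\nabla\Phi/c$ equals

- $(\rho,\rho)$ on the down-closed region $\{s<0,\ s^-\le-\rho\}$;
- $(-s^-,-s^+)$ on the region $\{-\rho<s^-\le s^+<\rho\}$;
- $(-\rho,-\rho)$ on the up-closed region $\{s>0,\ s^+\ge\rho\}$.

Both partial derivatives are thus nonincreasing in both coordinates and bounded by $c\rho$ in absolute value. Adding an element increases $x$ or $y$ by $2/n$. So $F$ is submodular, with marginal gains in $[-\beta/2,\beta/2]$.

**The marginals.** Let $\Lambda(x)$ be the relative entropy of a coin with success probability $\frac12+x$ from a fair coin. The sets with coordinates $(x,y)$ have total weight
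$$2^n\exp\big(n[\Phi-\tfrac12\Lambda(x)-\tfrac12\Lambda(y)]+O(\log n)\big).$$
We have $\Phi\le c\min(z,\rho)^2$. Since $\Lambda$ is even and convex, we also have $\frac12\Lambda(x)+\frac12\Lambda(y)\ge\Lambda(t)$. Both are equalities at $s=0$. For given $t$, the maximum of the bracket is therefore
$$f_\gamma(t)=c\min\big((t-\gamma)_+,\rho\big)^2-\Lambda(t).$$
The derivative $\Lambda'$ is strictly convex on $[0,\frac12)$, with $\Lambda'(0)=0$ and $\Lambda'(\rho)=\beta/2=2c\rho$. Hence $f_0$ strictly increases up to $t=\rho$ and strictly decreases afterwards.

Fix $\epsilon'\in(\epsilon,\rho)$. By uniform convergence, for small $\gamma$ every maximizer of $f_\gamma$ exceeds $\epsilon'$. There are only $O(n^2)$ pairs $(x,y)$, so $P(t\le\epsilon')=e^{-\Omega(n)}$. Writing $\chi_i=1$ on $R$ and $\chi_i=-1$ elsewhere, we get
$$\frac1n\sum_i\chi_ip_i=\mathbb E_P\,t\ge\epsilon'-o(1).$$

**Indistinguishability.** When $t\le\gamma$, the value $F(A)$ is a fixed function of $|A|$. Run the algorithm against that function, so that its queries and output are independent of $R$. This output satisfies $\mathbb E\sum_i\chi_i\hat p_i=0$.

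By Hoeffding's inequality for sampling without replacement, each query has $t>\gamma$ with probability at most $e^{-\gamma^2n/2}$. So the true run differs with probability at most $Te^{-\gamma^2n/2}$. Its average error, averaged over $R$, is at least
$$\mathbb E\,\frac1n\sum_i\chi_i(p_i-\hat p_i)\ge\epsilon'-o(1)-Te^{-\gamma^2n/2}.$$
This is at most $\epsilon$ only if $T=e^{\Omega(n)}$. $\square$

## C Proof for probability intervals

*Proof of Theorem 3.* Take $a=1$, $B=\lfloor n/(2d)\rfloor$ and $h=2\Delta$. Then $\Gamma=\Omega(n/\log^4n)$ and $h\le\Gamma/4$. Give each of the $N\ge n/2$ elements $j\in D=V-W$ its own independent random table $g^j$ on $W$. All tables are good with probability $1-o(1)$, and we assume this in the next three steps.

With $k=|A\cap D|$ and $A_W=A\cap W$, define
$$-F(A)=C(A_W)+(k-1)|A_W|+n\binom k2-n^2k+\sum_{j\in D}[A\cap D=\{j\}]\,L_{g^j}(A_W).$$
Call the last sum the *hidden term*. Its absolute value is at most $Bw\le n/9$. The other terms are known and supermodular.

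**Submodularity.** We check the second differences of $-F$. For two elements of $W$ they are nonnegative by Lemma 1. For one element of $W$ and one of $D$ they are at least $1-2w$. For two elements of $D$ they are at least $n-2n/9$.

**Answering calls.** Let $F^0$ be $F+m$ without the hidden term, and take $\tau=n/9$. If $A\cap D=\{j\}$ and $A'\cap D=\{j'\}$ with $j\ne j'$, the left side of (3) is at least $n>4\tau$. So there is at most one $j$, determined by the call alone, for which some candidate has $A\cap D=\{j\}$.

If there is such a $j$, apply Lemma 2 to $g^j$ to optimize over the feasible sets with $A\cap D=\{j\}$. Compare the result with the feasible sets having $k\ne1$, whose values are known, and break ties by size. Each call thus measures at most one table.

**The marginals.** The sets with $k=0$ have a known total weight $\mathcal Z_0\ge1$. The sets with $A\cap D=\{j\}$ have total weight $e^{-n^2}\mathcal Z(g^j)$, where $e^{-n}\le\mathcal Z(g^j)\le e^{2n}$. For $k\ge2$, using $C\le n/6$ and $|W|\le n/2$,
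$$-F(A)+n^2\le n+\tfrac n2(k^2-1)-n^2(k-1)\le n-\tfrac12n(n-1).$$
Hence the sets with $k\ge1$ contribute a fraction $e^{-\Omega(n^2)}$ of $\mathcal Z$, and those with $k\ge2$ contribute a fraction $e^{-\Omega(n^2)}$ of $p_j$. By (2),
$$\log p_j=(z_*-n^2-\log\mathcal Z_0)+2\Delta\theta_j+O(n^{-4}).$$

**The bound.** An estimate of $\log p_j$ within $\Delta$ determines $\theta_j$. At most $n/10\le N/5$ estimates fail in expectation, so Lemma 3 gives
$$\frac45-o(1)\le\frac12+\frac{4\Delta}\Gamma\sqrt{\frac TN}.$$
Thus $T=\Omega(N\Gamma^2/\Delta^2)$. $\square$

## D Proofs for the curvature-dependent cost

*Proof of Theorem 4(a).* Take $a=\sqrt{K/n}$, $B=\lfloor n/d\rfloor$ and $F(A)=-U_g(A\cap W)$. For a good table, Lemma 1 gives $\kappa_i\le a$ and $\sum_jJ_{ij}\le9wd\le1$, so $F$ is in the class. Here $\Gamma=\Omega(K/\log^4n)$.

If $\epsilon\le\Gamma/8$, use the shift $h=2\epsilon$. By (2), an estimate of $\log\mathcal Z=\log\mathcal Z(g)+(n-|W|)\log2$ within $\epsilon$ determines $\theta$. Lemma 3 gives $T=\Omega(\Gamma^2/\epsilon^2)$.

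Otherwise the claimed bound is $O(1)$. At least one call is necessary, because modular functions already have unbounded $\log\mathcal Z$. $\square$

*Proof of Theorem 4(b).* Use $2n+2$ queries to find all $m_i=F(i|V-i)$ and all $\kappa_i$. The function $G=F-F(\emptyset)-m$ satisfies $0\le G(i|A)\le\kappa_i$. Let $\mu_t\propto e^{-m-tG}$ for $t\in[0,1]$. Then $\mu_0$ is a known product distribution, and
$$\log\mathcal Z=-F(\emptyset)+\sum_i\log(1+e^{-m_i})-\int_0^1\mathbb E_{\mu_t}G\,dt.\tag{6}$$

**A Markov chain.** Partition $V$ into $q$ groups. One step picks a uniform group and resamples it from $\mu_t$ given the rest. Changing element $j$ changes the conditional probability of $i$ by at most $J_{ij}/4$.

Consider two states that differ only at $j$. If the group of $j$ is picked, they can be made equal. If another group $S$ is picked, take a stationary optimal coupling of the single-site Gibbs samplers for the two conditional laws on $S$, as in Dobrushin's argument. Its disagreement probabilities satisfy
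$$e_i\le\tfrac14J_{ij}+\tfrac14\sum_{k\in S-i}J_{ik}e_k,\qquad\text{so}\qquad\sum_{i\in S}e_i\le\tfrac13\sum_{i\in S}J_{ij}.$$
The expected Hamming distance after one step is therefore at most $1-\frac2{3q}$.

Two standard consequences of such a contraction [17, Chs. 13–14] are that the spectral gap is at least $\frac2{3q}$, and that after $2q\ell$ steps the total variation distance from $\mu_t$ is at most $ne^{-\ell}$. For singleton groups the gap gives
$$\operatorname{Var}_{\mu_t}G\le\tfrac32\sum_i\tfrac14\kappa_i^2\le K/2.\tag{7}$$

**Choosing the groups.** Let $\ell=\lceil40\log n\rceil$, and give $i$ the weight $\kappa_i^2$. Starting from singletons, merge two groups whenever their total weight is at most $1/\ell$. At the end, at most one group has weight at most $1/(2\ell)$, so $q\le2K\ell+1$. Each group is a singleton or has weight at most $1/\ell$.

**Implementing a step.** A singleton is resampled exactly with two queries. For a larger group $S$ and current state $A$, the target is
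$$\nu(R)\propto\mu_0^S(R)e^{-f(R)}\quad(R\subseteq S),\qquad f(R)=tG((A-S)\cup R),$$
where $\mu_0^S$ is the marginal of $\mu_0$ on $S$. Let $\bar f$ be the mean of $f$ under $\mu_0^S$, and call $R$ *typical* if $|f(R)-\bar f|\le\frac12$.

Under $\mu_0^S$, the bounded-differences inequality shows that atypical sets have probability at most $2e^{-\ell/2}$, and that $\mathbb Ee^{-2(f-\bar f)}\le e^{1/(2\ell)}$. Jensen's inequality gives $\mathbb Ee^{-(f-\bar f)}\ge1$. By Cauchy-Schwarz, atypical sets have $\nu$-probability at most $2e^{-\ell/4}$.

Draw $R_0,R_1,\dots,R_{2\ell}$ independently from $\mu_0^S$. For $k\ge1$, accept $R_k$ with probability $\min(1,e^{f(R_0)-f(R_k)-1})$. Return the first accepted set, or $R_0$ if there is none.

Condition on all draws being typical. The acceptance probabilities are then proportional to $e^{-f(R_k)}$ and at least $e^{-2}$. So an accepted set has the law of $\nu$ conditioned on being typical, and no set is accepted with probability at most $e^{-\ell/4}$. A step therefore takes $O(\ell)$ queries and has total variation error $O(e^{-\ell/4})=O(n^{-10})$. One sample from $\mu_t$ takes $2q\ell$ steps, or $O(K\ell^3)$ queries.

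**The estimator.** Let $N=\lceil10K/\epsilon^2\rceil$. Independently for $j=1,\dots,N$, draw $t_j$ uniformly from $[\frac{j-1}N,\frac jN]$ and then $A_j\sim\mu_{t_j}$. With exact samples, $\frac1N\sum_jG(A_j)$ is an unbiased estimate of the integral in (6).

The derivative of $\mathbb E_{\mu_t}G$ is $-\operatorname{Var}_{\mu_t}G$. By (7), the variance of the estimate is thus at most
$$\frac1N\Big(\frac K2+\Big(\frac K{2N}\Big)^2\Big)\le\frac{\epsilon^2}{10}.$$
By Chebyshev's inequality, the estimate is within $\epsilon$ with probability at least $9/10$.

The algorithm draws $O(n^3)$ samples using $O(n^4\ell^2)$ steps in total, so the sampling errors reduce this probability by $o(1)$. The number of queries is $2n+2+O(NK\ell^3)$. $\square$
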